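# Quadratic Randomized Encodings as Lossless Maximal Compressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *randomized encoding* should reveal the value of a function and nothing else about its input. Ishai & Kushilevitz showed in 2000 that polynomials of degree 3 can do this for every function, and that degree 2 cannot if privacy must be perfect. Whether degree 2 suffices for *statistical* privacy was left open. We prove that it does, over every finite field, with exponentially small error and with polynomial size for formulas and branching programs. An encoding resembles a *lossless maximal compressor*: a model whose output an invertible transformation turns into the label and independent noise. We also determine the optimal dependence of the output length on the error. As consequences, one-way functions in NC¹ yield one-way functions & pseudorandom generators of optimal locality 3, and comparing the entropies of quadratic maps is as hard as for cubic maps.

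## 1 Introduction

The purpose of a randomized encoding is to replace a function $f(x)$ by a much simpler function $p(x,r)$, where $r$ is uniformly random, so that the output determines $f(x)$ and says nothing more about $x$. A basic measure of simplicity is the total degree of $p$ in $(x,r)$. Degree 3 is always enough [13, 14]. In degree 2, perfect privacy is possible only for very special functions [13]. That obstruction does not cover encodings with a small statistical error, which leaves a question going back to [13] and raised again in [1, 2]: *does every function have a statistical randomized encoding of degree 2?*

We answer this question affirmatively, using terminology from learning theory. Nikolaou, Reeve & Brown [17] call a model a *lossless maximal compressor* (LMC) if it retains exactly the information in the features that concerns the label. They show that, on noiseless data, the LMCs are the models that some invertible transformation turns into margin maximizers. A randomized encoding is a stochastic LMC, and both directions of their criterion have analogues here. In the construction, only the model must be quadratic, while the transformation may have any degree. Ours involves a division. When the divisor is nonzero it exposes the label, and when the divisor is zero the output is almost independent of the input. For the lower bound, we use the fact that no Fourier coefficient of a quadratic model can be turned into a margin maximizer for a general target.

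Two further open questions are settled as a result. Applebaum, Ishai & Kushilevitz [2] obtained one-way functions and pseudorandom generators of locality 4 from general assumptions and asked about locality 3. Dvir et al. [8] characterized the complexity of comparing the entropies of cubic maps and left the quadratic case open.

We are not aware of an earlier degree-2 encoding for general functions. The closest results change the model. Multiparty encodings [1] have degree 2 after local preprocessing of higher degree, and those of Lin, Liu & Wee [15] have degree 2 given *correlated* randomness. Our Lemma 2 is of the latter kind, and our main contribution is to remove the correlation. Bitansky et al. [6] constructed statistical *additive* encodings for all functions, again with unrestricted local computation. Locality 3 was known from more specific assumptions, such as the hardness of decoding random linear codes [2, 3].

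## 2 Background

### 2.1 Polynomial models

Fix a finite field $\mathbb F$ with $q$ elements. Implied constants may depend on $q$. A *target* is a function $f:\mathcal X\to\mathbb F^h$ with $\mathcal X\subseteq\mathbb F^n$. A *model* is a polynomial map $p:\mathbb F^n\times\mathbb F^m\to\mathbb F^s$. We write $P_x$ for the law of $p(x,r)$ with $r$ uniform, and $\mathrm{TV}$ for total variation distance.

The *degree* of $p$ is its total degree in $x$ and $r$ together, and its *length* is $s$. Its *size* is the total number of variables, outputs and monomials. Its *locality* is the largest number of variables on which one output depends.

Elements of an extension field $\mathbb K$ are represented by their coordinates over $\mathbb F$. Multiplication in $\mathbb K$ is then bilinear, and the trace $\mathrm{Tr}:\mathbb K\to\mathbb F$ is linear and onto.

### 2.2 Lossless maximal compression & margins

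Let $X$ have finite support and let $Y\in\{-1,1\}$ be a function of $X$. A deterministic score $F$ of $X$ is an LMC if
$$I(F;X)=I(F;Y)=I(X;Y).\tag{1}$$
By Theorem 1 of [17], this holds if and only if some invertible $g$ makes the margin $Y\,g(F)$ identically 1. Equivalently, the score is constant on each class and differs between the classes. Only this structural statement concerns us. Its bearing on generalization is reassessed in [16].

### 2.3 Perfect encodings

A model is a *perfect encoding* of $f$ if its output determines $f(x)$ and $P_x$ depends only on $f(x)$. An *arithmetic branching program* is an acyclic graph whose edges carry affine forms in $x$. It computes the sum, over source-to-sink paths, of the products of the edge labels. Every function $\mathbb F^n\to\mathbb F$ has such a program, and every Boolean formula has one of polynomial size.

**Fact 1** [13, 14]. *If the coordinates of $f$ have arithmetic branching programs of total size $\ell$, then $f$ has a perfect encoding of degree 3 and size $\mathrm{poly}(n,\ell)$. It can be constructed and decoded in polynomial time, and $P_x$ can be sampled from $f(x)$ in polynomial time.*

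We also use two standard ways of splitting an output $T_1+\dots+T_j$, $j\ge2$, into its monomials [2]. With fresh uniform variables $r_i,r_i'$, it can be replaced by either of
$$(T_1+r_1,\;T_2+r_2-r_1,\;\dots,\;T_j-r_{j-1}),\tag{2}$$
$$(T_1-r_1,\dots,T_j-r_j,\;\;r_1-r'_1,\;r'_1+r_2-r'_2,\;\dots,\;r'_{j-1}+r_j).\tag{3}$$
Each vector is uniform subject to its entries summing to $\sum_iT_i$, so each is a perfect encoding of that sum.

## 3 Lossless maximal compression & quadratic models

### 3.1 A compression view of encodings

We first extend the notions of [17] to randomized models with small errors. The longer proofs are deferred to the Supplementary Material.

**Definition 1 (Losslessness).** A model is *$\delta$-lossless* for $f$ if some decoder recovers $f(x)$ from $p(x,r)$ with probability at least $1-\delta$, for every $x\in\mathcal X$.

**Definition 2 (Maximal Compression).** A model is *$\varepsilon$-maximally compressed* for $f$ if there is a family of distributions $S_y$, called a *simulator*, with $\mathrm{TV}(P_x,S_{f(x)})\le\varepsilon$ for every $x\in\mathcal X$.

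**Definition 3 (Lossless Maximal Compression).** A model with both properties is a *$(\delta,\varepsilon)$-LMC* of $f$.

This is exactly a $\delta$-correct, $\varepsilon$-private randomized encoding in the sense of [2]. For $\delta=\varepsilon=0$ it is Eq. (1), with $F=p(X,r)$, $Y=f(X)$ and $X$ of full support. The criterion of Section 2.2 takes the following form.

**Lemma 1.** *Suppose an invertible map $g$ satisfies $g(p(x,r))=(f(x),W)$, where the law of $W$ does not depend on $x$. Then $p$ is a $(0,0)$-LMC of $f$. This holds whatever the distribution of $r$.*

*Proof.* Decode by applying $g$, and let $S_y$ be the law of $g^{-1}(y,W)$. ∎

### 3.2 Approximate compression: Degree two suffices

**Theorem 1.** *Let the coordinates of $f$ have arithmetic branching programs over $\mathbb F$ of total size $\ell$, and let $k\ge1$.*

1. *The target $f$ has a $(2^{-k},2^{-k})$-LMC of degree 2, locality 3 and size $\mathrm{poly}(n,\ell)\,k^2$. Its decoder may abstain, but is never wrong.*
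2. *Over $\mathbb F_2$ it has a $(0,2^{-k})$-LMC with the same bounds.*

*In both cases the model can be constructed, decoded and simulated in polynomial time.*

In particular, *every function over every finite field has quadratic encodings with arbitrarily small error*.

By Fact 1 & Eq. (2), the essential target is
$$\varphi(z)=abc+d,\qquad z=(a,b,c,d)\in\mathbb F^4 .$$
Suppose first that we are given a multiplication triple [5], i.e. a uniform element of
$$V=\{(\alpha,\beta,\gamma)\in\mathbb F^3:\gamma=\alpha\beta\}.$$
For $e=(\alpha,\beta,\gamma)\in\mathbb F^3$ and $\rho\in\mathbb F^2$, define the quadratic map $\Pi(z,e,\rho)=(u,v,y_1,y_2,y_3)$ by
$$u=a-\alpha,\qquad v=b-\beta,\qquad y_1=bc-\rho_1,\qquad y_2=\alpha c-\rho_2,$$
$$y_3=\gamma c+d+(a-\alpha)\rho_1+(b-\beta)\rho_2 .$$

**Lemma 2.** *If $(e,\rho)$ is uniform on $V\times\mathbb F^2$, then $\Pi(z,e,\rho)$ is uniform on $\Lambda_{\varphi(z)}$, where*
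$$\Lambda_y=\{(u,v,y_1,y_2,y_3):uy_1+vy_2+y_3=y\}.$$

*Proof.* Expanding gives $uy_1+vy_2+y_3=\varphi(z)+(\gamma-\alpha\beta)c$. The vector $(u,v,y_1,y_2)$ is a bijective function of $(\alpha,\beta,\rho_1,\rho_2)$, so it is uniform. Thus the invertible map $g(\Pi)=(uy_1+vy_2+y_3,\,u,v,y_1,y_2)$ produces the label and uniform noise, as in Lemma 1. ∎

Our models only have uniform randomness, so $e$ will be uniform on $\mathbb F^3$. We therefore need to release $\Pi$ when $e\in V$ and suppress it otherwise, *without revealing which point of $V$ was drawn*. This is a form of conditional disclosure [10]. The next lemma achieves it in degree 2, by combining the multiplicative masking of [4] with an inner product.

Let $\mathbb K$ be a finite extension of $\mathbb F$, let $w,t\in\mathbb K$, and let $K_i,K_i'\in\mathbb K^\kappa$, $1\le i\le5$, be independent uniform *keys*. The *lock* on $w$ consists of a header $\Gamma$ and a pad $M\in\mathbb F^5$:
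$$\Gamma=\big(wt,\;(wK_i,\;tK'_i)_{i\le5}\big),\qquad M=\big(\mathrm{Tr}\langle K_i,K'_i\rangle\big)_{i\le5}.$$
Here $\langle\cdot,\cdot\rangle$ is the standard bilinear form. Both $\Gamma$ and $M$ are quadratic in $w$, $t$ and the keys.

**Lemma 3.**

1. *If $w\ne0$ is fixed and $t$ is uniform on $\mathbb K\setminus\{0\}$, then the law of $\Gamma$ does not depend on $w$. Moreover, $M$ is a function of $\Gamma$ alone.*
2. *If $w,t$ are fixed and $wt=0$, then $(\Gamma,M)$ is within distance $5\cdot2^{-\kappa}$ of $(\Gamma,U)$, where $U$ is uniform on $\mathbb F^5$ and independent of $\Gamma$.*

*Proof.* In the first case $wt$ is uniform on $\mathbb K\setminus\{0\}$. Given $t$, the vectors $wK_i$ and $tK_i'$ are independent and uniform. The pad is recovered from
$$\langle K_i,K_i'\rangle=\frac{\langle wK_i,\,tK_i'\rangle}{wt}.\tag{4}$$

In the second case, suppose $w=0$. Then $\Gamma$ is a function of $K_1',\dots,K_5'$. These are all nonzero except with probability at most $5|\mathbb K|^{-\kappa}$. Given any nonzero values for them, the coordinates of $M$ are independent and uniform. The case $t=0$ is symmetric. ∎

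A lock tests that an affine function is nonzero, so we describe $V$ by such tests. Choose $\mathbb F$-affine maps $w_1,\dots,w_J:\mathbb F^3\to\mathbb K$ with
$$V=\{e:w_j(e)\ne0\text{ for all }j\}.$$

- For $q>2$, identify $\mathbb F^3$ with $\mathbb K=\mathbb F_{q^3}$. Take the map $e\mapsto e-e'$ for each $e'\notin V$.
- For $q=2$, let $\mathbb K=\mathbb F_4=\mathbb F_2(\omega)$ and $(e_1,e_2,e_3)=(\gamma,\alpha+\gamma,\beta+\gamma)$. Then $e\in V$ if and only if at most one $e_i$ equals 1. Take the three maps $(1+e_i)+\omega(1+e_{i'})$ with $i<i'$.

An *attempt* draws $e,\rho,t_1,\dots,t_J$ and all keys independently and uniformly. It forms the lock $(\Gamma_j,M_j)$ on each $w_j(e)$ and outputs
$$\Gamma_1,\dots,\Gamma_J,\qquad C=\Pi(z,e,\rho)+\sum_{j}M_j .\tag{5}$$
The attempt is *open* if $w_j(e)t_j\ne0$ for all $j$, and *closed* otherwise. This event does not involve $z$, and it can be read from the headers.

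**Proposition 1.** *An attempt is a model of degree 2 and size $O(\kappa)$. It is open with probability at least $1/(3q)$, in which case its output determines $\varphi(z)$. It is $5\cdot2^{-\kappa}$-maximally compressed for $\varphi$.*

An attempt thus behaves like a weak learner that *either predicts with maximal margin or abstains*, and in both cases retains almost nothing else about its input. An ensemble of $O(k)$ independent attempts yields Theorem 1.

### 3.3 Towards exact compression: The cost of a smaller error

The leakage from closed attempts cannot be removed altogether. The next theorem gives the best rate at which it can decay.

**Theorem 2.** *Every fixed target over $\mathbb F$ has a degree-2 $(2^{-k},2^{-k})$-LMC of length $O(k)$. Conversely, let $f:\mathbb F_2^n\to\mathbb F_2$ have degree greater than 2, and suppose that neither of its classes is an affine subspace. Then every degree-2 $(1/4,\varepsilon)$-LMC of $f$ of length $s$ satisfies*
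$$\varepsilon\ge2^{-s/2-3}.$$

For such a target, *the optimal length at error $\varepsilon$ is $\Theta(\log(1/\varepsilon))$*. The converse is a quantitative form of the impossibility result of [13].

## 4 Consequences

### 4.1 Setup

We work over $\mathbb F_2$. Function families may be non-uniform, and security is against polynomial-size circuits. The class $\oplus\mathrm L/\mathrm{poly}$ consists of the families with polynomial-size arithmetic branching programs. It contains NC¹.

In *Polynomial Entropy Difference*, $\mathrm{PED}_d$, we are given two polynomial maps of degree at most $d$. The Shannon entropies of their outputs on uniform inputs differ by at least 1, and we must decide which is larger. The problem $\mathrm{PED}_3$ is complete for $\mathrm{SZK}_L$, the class of problems with statistical zero-knowledge proofs whose verifier and simulator use logarithmic space [8].

### 4.2 Results & Analysis

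**Theorem 3.**

1. *If there is a one-way function in $\oplus\mathrm L/\mathrm{poly}$, there is one of degree 2 and locality 3.*
2. *If there is a pseudorandom generator in $\oplus\mathrm L/\mathrm{poly}$, there is one of degree 2 and locality 3.*
3. *$\mathrm{PED}_3$ reduces in polynomial time to $\mathrm{PED}_2$. Hence $\mathrm{PED}_2$ is $\mathrm{SZK}_L$-complete.*

**Both parameters are optimal:** Maps of degree 1 are inverted by linear algebra, and maps of locality 2 by solving a 2-SAT instance.

**One general assumption is enough:** A one-way function in NC¹ gives a pseudorandom generator in NC¹ [11]. By part 2, it gives one of locality 3.

Table 1 compares these results with the earlier ones.

**Table 1.** Earlier bounds & the bounds proved here.

| Quantity | Earlier | Here |
|---|---|---|
| Degree of statistical encodings of all functions | 3 [13] | 2 |
| Locality of statistical encodings of all functions | 4 [2] | 3 |
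| Locality of one-way functions & generators, from any one-way function in NC¹ | 4 [2, 11] | 3 |
| Degree at which PED is $\mathrm{SZK}_L$-complete | 3 [8] | 2 |

## 5 Discussion

We asked how low the degree of a lossless maximal compressor can be, and found that an exponentially small error brings it from 3 down to 2. The mechanism is Eq. (4), which lets a quadratic model condition its own hidden randomness on a nonlinear event.

Some limitations remain. The size of the construction grows polynomially with $q$, so it is inefficient over exponentially large fields. We obtain perfect losslessness only over $\mathbb F_2$. The generator of Theorem 3 is non-uniform and has small stretch. It is natural to ask which of these restrictions are necessary.

## 6 Supplementary Material

### A. Proofs

We prove Proposition 1 and Theorems 1 & 2, and then an entropy lemma needed for Theorem 3.

**Proof of Proposition 1.** The maps $w_j$ are affine, so Eq. (5) has degree 2 and size $O(\kappa)$. The attempt is open if and only if $e\in V$ and every $t_j\ne0$. This has probability $q^{-1}(1-1/|\mathbb K|)^J$. In both of our choices $J\le|\mathbb K|-1$, so the probability is at least $1/(3q)$. When the attempt is open, Eq. (4) recovers the pads, hence $\Pi$, hence $\varphi(z)$.

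Define $S_y$ as follows. Generate the headers as in a real attempt, which does not require $z$. If the attempt is open, let $C$ be $\sum_jM_j$ plus an independent uniform element of $\Lambda_y$. If it is closed, let $C$ be independent and uniform.

Condition on the attempt being open. Then $(e,\rho)$ is uniform on $V\times\mathbb F^2$. The $t_j$ are uniform on $\mathbb K\setminus\{0\}$, independently of each other and of $(e,\rho)$. By Lemma 3(1), the headers are independent of $(e,\rho)$ and determine the pads. By Lemma 2, $\Pi$ is therefore uniform on $\Lambda_{\varphi(z)}$ and independent of the headers. The real and simulated conditional laws coincide.

Now fix values of $e,t_1,\dots,t_J$ for which the attempt is closed, and let $j$ be the first index with $w_j(e)t_j=0$. Fix also $\rho$ and the keys of the other locks. Then $C$ equals $M_j$ plus a constant. By Lemma 3(2), replacing $C$ by an independent uniform vector changes the law by at most $5\cdot2^{-\kappa}$. Averaging gives $\mathrm{TV}(P_z,S_{\varphi(z)})\le5\cdot2^{-\kappa}$. ∎

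**Proof of Theorem 1.**

*Step 1: the target $\varphi$.* Output $N=\lceil3qk\rceil$ independent attempts with $\kappa=\lceil k+\log_2(5N)\rceil$. Decode from any open attempt, and abstain if there is none. Abstention has probability at most $(1-1/(3q))^N\le2^{-k}$. Independent copies of the simulator have total error at most $5N2^{-\kappa}\le2^{-k}$. The size is $O(k^2)$.

*Step 2: removing abstentions over $\mathbb F_2$.* Regard $z$ as an element of $\mathbb F_4^2$. Draw $\sigma_1,\dots,\sigma_{N-1}\in\mathbb F_4^2$ uniformly and set $\sigma_N=z-\sum_{i<N}\sigma_i$. For attempt $i$, let $B$ range over its six quantities $w_j(e)$ and $t_j$. For each of them append
$$B\cdot B^2\qquad\text{and}\qquad\sigma_i+B\eta,$$
with a fresh uniform $\eta\in\mathbb F_4^2$. Squaring is $\mathbb F_2$-linear, so these outputs are quadratic. The flag $B^3$ is 0 if $B=0$ and 1 otherwise.

A closed attempt has a zero flag, and the vector accompanying that flag is $\sigma_i$. If every attempt is closed, the decoder therefore recovers $z$ itself. So it always obtains $\varphi(z)$.

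To bound the leakage, compare this model with the one in which the $\sigma_i$ sum to 0 instead of $z$. Fix the randomness of Step 1 and suppose some attempt is open. The vectors appended to that attempt are uniform regardless of its share. The other $N-1$ shares are jointly uniform in both models. The conditional laws thus agree, and the two models are within distance $2^{-k}$.

In the second model the appended outputs do not involve $z$, so the simulator can generate them along with the headers. Condition on the shares. In an open attempt the appended outputs are ones and uniform vectors, independent of the rest of the attempt. In a closed attempt they are constant once $e$, the $t_j$ and the vectors $\eta$ are fixed. Both cases in the proof of Proposition 1 therefore still apply. The total error is at most $2\cdot2^{-k}$, and we replace $k$ by $k+1$.

*Step 3: general targets.* Take the cubic encoding of Fact 1 and split its outputs by Eq. (2). This gives a perfect encoding $\psi(x,r)$ of $f$ with $R=\mathrm{poly}(n,\ell)$ outputs. Each output has the form $\varphi(z_i)$, where the four entries of $z_i$ are affine forms in at most two variables each.

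Replace each output by an independent copy of the model for $\varphi$, evaluated at $z_i$, with parameter $k+\lceil\log_2R\rceil$. Affine substitution preserves degree 2. The decoder first recovers $\psi(x,r)$ and then $f(x)$. It abstains with probability at most $2^{-k}$, and never if Step 2 is used.

For fixed $r$, the output is within distance $2^{-k}$ of $\bigotimes_iS_{\psi_i(x,r)}$. The average of this product over $r$ depends only on the law of $\psi(x,r)$, hence only on $f(x)$. This average is the required simulator, and it can be sampled in polynomial time.

*Step 4: locality.* Split every output by Eq. (3). All monomials have degree at most 2, so the locality becomes at most 3. The degree and the errors are unchanged, and the size grows by a constant factor. ∎

**Proof of Theorem 2.**

*Upper bound.* By Step 3 above, it suffices to treat $\varphi$. We combine a model of constant size with algebraic-geometric secret sharing [7].

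Fix an extension $\mathbb E$ of $\mathbb F$ whose order is a square and at least $26^2$. The tower of [9] provides curves over $\mathbb E$ whose genera tend to infinity with bounded consecutive ratios, and whose ratio of rational points to genus tends to $\sqrt{|\mathbb E|}-1\ge25$. So there is a curve of genus $\mathfrak g$, with $k\le\mathfrak g=O(k)$, that has distinct rational points $Q_0,\dots,Q_N$, where $N=24\mathfrak g$.

Take a divisor $D$ of degree $4\mathfrak g$ whose support avoids these points. By Riemann–Roch, evaluation of the space $\mathcal L(D)$ at any $2\mathfrak g+1$ of the points is onto. A nonzero element of $\mathcal L(3D)$ vanishes at no more than $12\mathfrak g$ of them.

Choose $\tilde a,\tilde b,\tilde c\in\mathcal L(D)$ and $\tilde d\in\mathcal L(3D)$ independently and uniformly, subject to taking the values $a,b,c,d$ at $Q_0$. Their values $z_i\in\mathbb E^4$ at $Q_i$ are $\mathbb F$-linear in $z$ and uniform random variables. The function $\tilde y=\tilde a\tilde b\tilde c+\tilde d$ is uniform in $\mathcal L(3D)$ subject to $\tilde y(Q_0)=\varphi(z)$, and it is independent of $(\tilde a,\tilde b,\tilde c)$.

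Let $\tau=2^{-13}$. Regard $\varphi:\mathbb E^4\to\mathbb E$ as a fixed target over $\mathbb F$. Theorem 1(1) gives it a quadratic $(\tau,\tau|\mathbb E|^{-4})$-LMC of constant length. Our model applies independent copies of this LMC to $z_1,\dots,z_N$. It has degree 2 and length $O(k)$.

More than $2\mathfrak g$ copies abstain with probability at most $2^N\tau^{2\mathfrak g}=2^{-2\mathfrak g}$. Otherwise we learn at least $22\mathfrak g$ values of $\tilde y$, which determine $\tilde y(Q_0)$.

For the simulator, let $P_\zeta$, $\zeta\in\mathbb E^4$, be the output laws of one copy. The pointwise minimum of the $P_\zeta$ with $\varphi(\zeta)=y$ is at least $S_y-\sum_{\zeta:\varphi(\zeta)=y}(S_y-P_\zeta)_+$. It therefore has mass at least $1-\tau$, and we can write
$$P_\zeta=(1-\tau)S'_{\varphi(\zeta)}+\tau P'_\zeta$$
for some distributions $S'_y$ and $P'_\zeta$. Let $I$ be the set of copies that use the second component. It is independent of the $z_i$, and $|I|>2\mathfrak g$ with probability at most $2^{-2\mathfrak g}$.

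If $|I|\le2\mathfrak g$, the values of $\tilde a,\tilde b,\tilde c$ at the points indexed by $I$ are uniform and independent of $\tilde y$. Together with $\tilde y$, they determine $z_i$ for $i\in I$. The remaining copies need only $\varphi(z_i)=\tilde y(Q_i)$. On this event the output can thus be sampled exactly from $\varphi(z)$.

*Lower bound.* For $\lambda\in\mathbb F_2^s$, consider the deterministic score
$$F_\lambda(x)=\mathrm E_r\,(-1)^{\langle\lambda,p(x,r)\rangle}.$$
The exponent is the sum of a quadratic in $r$, a bilinear form in $(x,r)$ and a quadratic in $x$. By Dickson's normal form, an invertible linear change of $r$ turns the first part into $r_1r_2+\dots+r_{2j-1}r_{2j}$ plus an affine function. For $u,v\in\mathbb F_2$ we have
$$\mathrm E\,(-1)^{r_1r_2+ur_1+vr_2}=\tfrac12(-1)^{uv},\qquad \mathrm E\,(-1)^{ur_1}=\mathbf 1\{u=0\}.$$
It follows that
$$F_\lambda(x)=\theta\,\mathbf 1_A(x)\,(-1)^{\chi(x)},$$
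where $\theta=2^{-j}$, the set $A$ is an affine subspace or empty, and $\chi$ has degree at most 2.

Take inputs $x_0,x_1$ with different labels. Since the model is $1/4$-lossless, $\|P_{x_0}-P_{x_1}\|_1\ge1$. By Parseval & Cauchy–Schwarz,
$$\sum_\lambda\big(F_\lambda(x_0)-F_\lambda(x_1)\big)^2=2^s\|P_{x_0}-P_{x_1}\|_2^2\ge1 .$$
Some $F_\lambda$ therefore separates $x_0$ from $x_1$ by at least $2^{-s/2}$. For this $\lambda$ we have $\theta\ge2^{-s/2-1}$.

Suppose this score were a margin maximizer up to an invertible transformation, i.e. constant on each class. If its two values were $\theta$ and $-\theta$, then $f$ would be $\chi$ or $\chi+1$. If one value were 0, then $A$ would be a class of $f$. Both are excluded by assumption. So two inputs $x,x'$ of the same class have different scores, and
$$\theta\le|F_\lambda(x)-F_\lambda(x')|\le2\,\mathrm{TV}(P_x,P_{x'})\le4\varepsilon .\qquad∎$$

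The next lemma shows that encoding a cubic map shifts its entropy by an almost constant amount.

**Lemma 4.** *Let $p:\mathbb F_2^n\to\mathbb F_2^h$ have degree at most 3. One can construct in polynomial time a quadratic $(2^{-n},2^{-n})$-LMC $\hat p$ of $p$, with a polynomial-time simulator $S_y$ defined for all $y\in\mathbb F_2^h$, such that the following holds. There is a number $c_p$ for which all random variables $Y$ on $\mathbb F_2^h$, and all $X$ on $\mathbb F_2^n$ independent of $r$, satisfy*
$$|H(S_Y)-H(Y)-c_p|\le\tfrac1{20},\qquad|H(\hat p(X,r))-H(p(X))-c_p|\le\tfrac1{10}.$$

*Proof.* Apply Steps 1 & 3 of the proof of Theorem 1, with $p$ itself as the cubic encoding. Take $k$ to be a large constant times the size of $p$. The length $s$ of $\hat p$ is then polynomial in $k$.

For one attempt, $S_y$ is obtained from $S_0$ by adding $y$ to the last coordinate of $C$. In Eq. (2), a uniform vector with sum $y$ is obtained from one with sum 0 by adding $y$ to its first entry. Hence, for the whole model, every $S_y$ is a translate of $S_0$.

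Put $c_p=H(S_0)$, so that $H(S_Y)=c_p+I(Y;S_Y)$. For every $y$, the decoder recovers $y$ from $S_y$ except with probability $2^{-k}$. Fano's inequality gives the first bound.

The laws of $\hat p(X,r)$ and $S_{p(X)}$ are within distance $2^{-k}$. Their entropies therefore differ by at most $2^{-k}s+H_2(2^{-k})\le1/20$, where $H_2$ is the binary entropy. This gives the second bound. ∎

**Proof of Theorem 3.**

*Part 1.* We use the reduction of [2]. Let $f$ be one-way and let $p$ be its $(0,2^{-n})$-LMC from Theorem 1(2). Suppose a circuit inverts $(x,r)\mapsto p(x,r)$ with probability $\mu$. Given $y=f(x)$, run the circuit on a sample from $S_y$.

With probability at least $\mu-2^{-n}$, the sample decodes to $y$ and the circuit finds a preimage $(x',r')$ of it. The decoder is correct on every output of $p$, so $f(x')=y$. Hence $\mu$ is negligible.

*Part 2.* By [2], a generator in $\oplus\mathrm L/\mathrm{poly}$ implies a generator $G:\mathbb F_2^n\to\mathbb F_2^{n+1}$ of degree 3. We encode it and then extract as in [12], using fixed linear maps so that the degree stays 2.

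Let $\hat G$ be given by Lemma 4, and let $X$ be its full uniform input, of $N$ bits. Put $Z=\hat G(X)$ and $Z'=S_U$, with $U$ uniform on $\mathbb F_2^{n+1}$. The simulator is efficient, so $Z$ and $Z'$ are computationally indistinguishable. Lemma 4 gives $H(Z')\ge H(Z)+1/2$.

Both variables are sampled from at most $N'=\mathrm{poly}(n)$ uniform bits. The negative log-probability of $Z'$, and that of $X$ given $Z$, therefore lie in $[0,N']$. Their means are $H(Z')$ and $N-H(Z)$.

Take $t=256\,nN'^2$ independent copies, denoted by $\mathbf X,\mathbf Z,\mathbf Z'$. By Hoeffding's inequality, outside events of probability $2^{-n}$, the variable $\mathbf Z'$ has negative log-probability at least $t(H(Z')-1/16)$, and $\mathbf X$ given $\mathbf Z$ has negative log-probability at least $t(N-H(Z)-1/16)$. Set
$$s_1=\lfloor t(H(Z')-1/8)\rfloor,\qquad s_2=\max\{0,\lfloor t(N-H(Z)-1/8)\rfloor\}.$$

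Uniform binary matrices form a universal hash family. By the leftover hash lemma and averaging, there are fixed matrices $L_1,L_2$ with $s_1,s_2$ rows such that, up to distance $2^{-\Omega(n)}$:

- $L_1\mathbf Z'$ is uniform;
- $L_2\mathbf X$ is uniform and independent of $\mathbf Z$.

Consider the quadratic map $\mathbf X\mapsto(L_1\mathbf Z,L_2\mathbf X)$. Replacing its second block by uniform bits, and then $\mathbf Z$ by $\mathbf Z'$, shows that its output is pseudorandom. Its length is at least $t(N+1/4)-2>tN$, so it is a generator.

Finally, apply Eq. (3) to every output. This adds equally many seed bits and output bits, and it efficiently maps a uniform string to a uniform string. The result is thus a generator of degree 2 and locality 3. Intermediate seed lengths are handled by copying unused seed bits to the output.

*Part 3.* Given cubic maps $p_1,p_2$, use Lemma 4 to form the quadratic maps
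$$\big(\hat p_1(x,r),\,\hat p_2(0,r')\big)\qquad\text{and}\qquad\big(\hat p_1(0,r),\,\hat p_2(x',r')\big).$$
Their entropies are within $1/5$ of $H(p_1)+c_{p_1}+c_{p_2}$ and $H(p_2)+c_{p_1}+c_{p_2}$, respectively. The entropy difference therefore keeps its sign and has absolute value at least $3/5$. Taking two independent copies of each map restores a gap of at least 1. ∎
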